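# A SHARP COMPLEXITY THRESHOLD FOR THE $\ell_{2,1}$ PROXIMAL MAPPING OVER THE STIEFEL MANIFOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact penalty method of Xiao, Liu and Yuan finds stationary points of $\ell_{2,1}$-regularized problems without evaluating a proximal mapping over the Stiefel manifold. We determine when this mapping can be evaluated. Consider the proximal problem of $\gamma\|\cdot\|_{2,1}$ at a feasible $n\times p$ matrix $Z$, where $n$ and $p$ are part of the input and $\tau=\gamma\sqrt n$ is a fixed rational number. If $\tau<1$, their method, started at $Z$ with the parameters of their theory, converges to the global minimizer, and a dual iteration converges to it at a dimension-free linear rate. If $\tau>1$, it is NP-hard to find a matrix within Frobenius distance $c\tau$ of a minimizer, where $c>0$ is an absolute constant, although $Z$ itself is within $2\tau$. It is also NP-hard to estimate the optimal value within $c(\tau^3-\tau)/\sqrt n$, while an error of $(\tau^3-\tau)/\sqrt n$ is attainable in polynomial time.

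**Keywords** orthogonality constraint, Stiefel manifold, proximal mapping, convex relaxation, hardness of approximation

**Mathematics Subject Classification** 65K05, 68Q17, 90C26, 90C60

## 1. Introduction.

### 1.1. Problem Description.

We study the problem

$$\min_{X\in\mathcal S_{n,p}}\quad F(X):=-\langle A,X\rangle+r(X),\qquad r(X):=\sum_{i=1}^n\gamma_i\|X_{i\cdot}\|_2, \tag{1.1}$$

where $\mathcal S_{n,p}:=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\}$ and $\gamma_i\ge0$. On $\mathcal S_{n,p}$, the objective differs from $\frac12\|X-A\|_{\rm F}^2+r(X)$ by a constant. Hence (1.1) defines the proximal mapping of $r$ over the manifold. If $A$ has full column rank, rescaling $F$ gives the following normalization.

ASSUMPTION 1.1 (blanket assumption). *The smallest singular value of $A$ equals $1$.*

The governing parameter is the Lipschitz constant of $r$,

$$\tau:=\Big(\sum_{i=1}^n\gamma_i^2\Big)^{1/2}.$$

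EXAMPLE 1.2. **Exact Proximal Gradient Step**

Let $f$ be smooth. A proximal gradient step for $f+r$ from $X\in\mathcal S_{n,p}$ that keeps the orthogonality constraints solves (1.1) with $A=X-\eta\nabla f(X)$ and weights $\eta\gamma_i$. Write $L_r:=(\sum_i\gamma_i^2)^{1/2}$. After normalization, $\tau<1$ holds whenever $\eta(\|\nabla f(X)\|_2+L_r)<1$.

EXAMPLE 1.3. **Sparsifying an Orthonormal Basis**

Fix a rational $\tau>0$. We denote by $\mathrm{Prox}(\tau)$ the case of (1.1) whose input is a rational matrix $A=Z\in\mathcal S_{n,p}$ and whose weights all equal $\gamma=\tau/\sqrt n$. This is Example 1.2 with equal weights, $\nabla f(X)=0$ and $\eta L_r=\tau$.

### 1.2. Existing Methods.

Algorithms for minimizing $f+r$ over $\mathcal S_{n,p}$ usually avoid (1.1). The methods in [2, 7] solve subproblems on tangent spaces. Xiao, Liu and Yuan [17] found a closed form for the multipliers of the orthogonality constraints. From it they built the exact penalty model PenC and the algorithm PenCPG, which reaches approximate stationarity in $O(\epsilon^{-2})$ iterations. Si, Deng and Huang [16] use a related property to obtain the same order for a single-loop ADMM. These guarantees concern stationary points.

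Hardness is known for other objectives. Examples are sparse PCA with a cardinality constraint [12] and its continuous relaxation [10], robust subspace models [4, 11], and quadratic or linearly constrained linear optimization over $\mathcal S_{n,p}$ [9]. Problem (1.1) has no quadratic term, no side constraint and no linear map inside the norm. It has a closed-form solution when $p=1$ or $r=0$. We know of no earlier hardness result for it.

Several of our tools are standard. The spectral ball is the usual convex relaxation of $\mathcal S_{n,p}$ [8], and related hidden convexity is studied in [15]. Proximal steps with small stepsizes on sets of this kind are analyzed in [5]. We therefore do not regard the exactness of the relaxation for small $\tau$ as new. The passage from quadratic growth to a linear rate follows [14], and our reduction encodes independent sets through the inequality of Motzkin and Straus [13].

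### 1.3. Motivation and Our Contributions.

Problem (1.1) is the model of [17] with a linear smooth term. It is also the exact step that PenCPG replaces by an inexact one. We ask how far stationarity can be improved to global optimality for this problem.

For $\tau<1$ and arbitrary weights, we prove that the sublevel set of the polar factor of $A$ contains exactly one stationary point. Hence PenCPG, started there with the parameters of [17], finds the global minimizer (Theorem 2.5 and Corollary 2.6). A dual iteration finds it at a linear rate that depends only on $\tau$ and $\|A\|_2$ (Theorem 3.2).

Our main result is that tractability ends at $\tau=1$. Unless $\mathrm P=\mathrm{NP}$, the smallest errors that a polynomial-time algorithm can guarantee for $\mathrm{Prox}(\tau)$ are as follows. The implied constants are absolute.

| | Distance to a minimizer | Error in the optimal value |
|---|---|---|
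| fixed $\tau<1$ | arbitrarily small | arbitrarily small |
| fixed $\tau>1$ | $\Theta(\tau)$ | $\Theta\big((\tau^3-\tau)/\sqrt n\big)$ |

The lower bounds are Theorem 4.3. The matching upper bounds are Lemma 2.4 and Corollary 3.6. The closed-form multiplier of [17] is the key to both the linear rate and the upper bound for the value.

### 1.4. Notations.

We write $X_{i\cdot}$ for the $i$-th row of $X$, $\|X\|_{2,1}:=\sum_i\|X_{i\cdot}\|_2$, and $\|\cdot\|_*$ for the nuclear norm. For $B$ of full column rank, $\mathrm{polar}(B):=B(B^\top B)^{-1/2}$. Throughout, $Z:=\mathrm{polar}(A)$, so $A=ZH$ with $H\succeq I_p$. The optimal value of (1.1) is $F^*$. Finally,

$$\mathcal D:=\{D\in\mathbb R^{n\times p}\mid \|D_{i\cdot}\|_2\le\gamma_i\text{ for all }i\}.$$

Every $D\in\mathcal D$ satisfies $\|D\|_{\rm F}\le\tau$. Moreover, $r(X)=\max_{D\in\mathcal D}\langle D,X\rangle$, and $\partial r(X)$ is the set of maximizers.

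### 1.5. Organization.

Section 2 relates stationary points, global minimizers and the convex relaxation. Section 3 contains the algorithms. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Model Analyses.

### 2.1. Optimality Conditions.

A point $X\in\mathcal S_{n,p}$ is *stationary* for (1.1) if $A-D=XS$ for some $D\in\partial r(X)$ and some symmetric $S$. For any matrix $X$ and any $D\in\partial r(X)$, we have $\|X_{i\cdot}\|_2D_{i\cdot}=\gamma_iX_{i\cdot}$ for all $i$. This gives the closed form mentioned above.

LEMMA 2.1 ([17, Lemma 2.4]). *For every $X\in\mathbb R^{n\times p}$ and $D\in\partial r(X)$,*

$$X^\top D=\Lambda_r(X):=\sum_{X_{i\cdot}\ne0}\gamma_i\frac{X_{i\cdot}^\top X_{i\cdot}}{\|X_{i\cdot}\|_2}.$$

If $\|X\|_2\le1$, it follows that $\|\Lambda_r(X)\|_2\le\tau$. Therefore, for every $Q\in\mathbb R^{p\times p}$,

$$\sum_{X_{i\cdot}\ne0}\gamma_i\frac{\|X_{i\cdot}Q\|_2^2}{\|X_{i\cdot}\|_2}=\mathrm{tr}\big(Q^\top\Lambda_r(X)Q\big)\le\tau\|Q\|_{\rm F}^2. \tag{2.1}$$

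We also need an elementary identity. Suppose $B=XS$ with $S\succeq0$ and $X^\top XS=S$. Then $B^\top B=S^2$, so $\|B\|_*=\mathrm{tr}(S)$. Expanding the square gives

$$\|B\|_*-\langle B,Y\rangle=\tfrac12\|(Y-X)S^{1/2}\|_{\rm F}^2\qquad\text{for all }Y\in\mathcal S_{n,p}. \tag{2.2}$$

By the minimax theorem, the convex relaxation of (1.1) has the value

$$F_c:=\min_{\|X\|_2\le1}F(X)=-\min_{D\in\mathcal D}\phi(D),\qquad \phi(D):=\|A-D\|_*. \tag{2.3}$$

We fix minimizers $\bar X$ and $\bar D$ of these two problems and put $\rho(Y):=r(Y)-\langle\bar D,Y\rangle$. The function $\rho$ is subadditive and satisfies $0\le\rho\le2r$.

LEMMA 2.2. *Let $\bar S:=((A-\bar D)^\top(A-\bar D))^{1/2}$. Then $\bar D\in\partial r(\bar X)$, $A-\bar D=\bar X\bar S$ and $\bar X^\top\bar X\bar S=\bar S$. For every $Y\in\mathcal S_{n,p}$,*

$$F(Y)-F_c=\rho(Y)+\tfrac12\|(Y-\bar X)\bar S^{1/2}\|_{\rm F}^2. \tag{2.4}$$

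*If $\tau<1$, then $\bar X$ is the unique minimizer of (1.1) and $F^*=F_c$.*

*Proof.* Put $B=A-\bar D$. By (2.3), the nonnegative numbers $\rho(\bar X)$ and $\|B\|_*-\langle B,\bar X\rangle$ sum to zero, so both vanish. The first gives $\bar D\in\partial r(\bar X)$.

Let $B=\sum_js_ju_jv_j^\top$ be a singular value decomposition with all $s_j>0$. The second forces $u_j^\top\bar Xv_j=1$. Since $\|\bar X\|_2\le1$, we get $\bar Xv_j=u_j$ and $\bar X^\top u_j=v_j$. This proves the two matrix identities, and (2.4) follows from (2.2).

If $\tau<1$, then $\bar S\succeq(1-\tau)I_p$. Hence $\bar X^\top\bar X=I_p$, and (2.4) gives uniqueness. □

### 2.2. Equivalence.

An exact relaxation does not exclude other stationary points. We now show that, for $\tau<1$, descent from $Z$ cannot reach them.

LEMMA 2.3. *Let $X\in\mathcal S_{n,p}$, let $v\in\mathbb R^p$ be a unit vector, and put $\chi=\langle Xv,Zv\rangle$. Then*

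$$F(X)-F(Z)\ge\tfrac12\big((1-\chi)^2-\tau^2\big).$$

*Proof.* Put $w=\|(X-Z)(I_p-vv^\top)\|_{\rm F}$. By (2.2) and $H\succeq I_p$,

$$\langle A,Z-X\rangle\ge\tfrac12\|X-Z\|_{\rm F}^2=1-\chi+\tfrac12w^2. \tag{2.5}$$

Let $X'=X(I_p-(1-\chi)vv^\top)$. Since $|\chi|\le1$, no row of $X'$ is longer than the corresponding row of $X$. Also $\|Z-X'\|_{\rm F}^2=1-\chi^2+w^2$. Hence

$$r(Z)-r(X)\le r(Z)-r(X')\le\tau\|Z-X'\|_{\rm F}\le\tfrac12(\tau^2+1-\chi^2+w^2).$$

Subtracting this inequality from (2.5) proves the claim. □

LEMMA 2.4. *If $X\in\mathcal S_{n,p}$ and $F(X)\le F(Z)$, then $\|X-Z\|_{\rm F}\le2\tau$, and $\langle Xv,Zv\rangle\ge1-\tau$ for every unit vector $v$.*

*Proof.* By (2.5), $\frac12\|X-Z\|_{\rm F}^2\le r(Z)-r(X)\le\tau\|X-Z\|_{\rm F}$. The second claim follows from Lemma 2.3. □

THEOREM 2.5. *Suppose Assumption 1.1 holds and $\tau<1$. The global minimizer $\bar X$ is the only stationary point $X$ of (1.1) with $F(X)\le F(Z)$.*

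*Proof.* Write $A-D=XS$ with $D\in\partial r(X)$ and $S$ symmetric. If $Sv=sv$ and $\|v\|_2=1$, then

$$s\langle Xv,Zv\rangle=v^\top Hv-\langle Dv,Zv\rangle\ge1-\tau>0.$$

Lemma 2.4 now gives $s>0$. Thus $S\succ0$, and $F(X)=-\mathrm{tr}(S)=-\phi(D)\le F_c$. Lemma 2.2 yields $X=\bar X$. □

We recall what is proved in [17, Lemmas 3.4, 3.5 and Theorem 3.7]. The penalty function $h$ of PenC is continuous and agrees with the objective on $\mathcal S_{n,p}$. Suppose PenCPG starts at a feasible point, and its penalty parameter, radius and stepsizes satisfy the conditions of that theorem. Then its iterates are bounded, their $h$-values do not increase, and all cluster points are stationary.

COROLLARY 2.6. *Suppose Assumption 1.1 holds and $\tau<1$. With these parameters, PenCPG applied to (1.1) from $Z$ converges to the global minimizer.*

*Proof.* Every cluster point $X$ is stationary and satisfies $F(X)=h(X)\le h(Z)=F(Z)$. By Theorem 2.5, the bounded sequence has $\bar X$ as its only cluster point. □

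REMARK 2.7. *Both statements fail for every $\tau>1$. Take $p=1$, $n\ge2$, equal weights and $A=Z=n^{-1/2}(1,\dots,1)^\top$. Then $Z$ is stationary and is a fixed point of PenCPG. Its value is $\tau-1$, whereas each coordinate vector has the value $(\tau-1)/\sqrt n$.*

## 3. Algorithm.

### 3.1. Algorithm Framework.

For $\tau<1$ we apply the projected gradient method to the dual problem in (2.3). The projection $\mathcal P_{\mathcal D}$ only rescales rows, so an iteration costs one thin singular value decomposition.

**Algorithm 1:** Dual iteration for (1.1)

> Set $D^0:=0$. For $k=0,1,\dots$, compute
> $$X^k:=\mathrm{polar}(A-D^k),\qquad D^{k+1}:=\mathcal P_{\mathcal D}\big(D^k+(1-\tau)X^k\big).$$

### 3.2. Global Convergence.

The function $\phi$ has no curvature at $\bar D$ along the directions $\bar XQ$ with $Q$ symmetric. Inequality (2.1) supplies the missing growth.

LEMMA 3.1. *Let $\tau<1$, $D\in\mathcal D$ and $Y=\mathrm{polar}(A-D)$. Then*

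$$\phi(D)-\phi(\bar D)\ge\max\left\{\frac{\|D-\bar D\|_{\rm F}^2}{2(\|A\|_2+\tau)},\ \frac{1-\tau}{2}\|Y-\bar X\|_{\rm F}^2\right\}.$$

*Proof.* Write $A-D=YP$, where $(1-\tau)I_p\preceq P\preceq(\|A\|_2+\tau)I_p$, and put $\Delta=D-\bar D$. By (2.2), $\phi(D)-\phi(\bar D)=g_1+g_2$ with

$$g_1=\tfrac12\|(Y-\bar X)P^{1/2}\|_{\rm F}^2,\qquad g_2=-\langle\bar X,\Delta\rangle\ge0.$$

This gives the second bound. Since $\Delta=\bar X\bar S-YP$, we also have

$$\|(I_n-\bar X\bar X^\top)\Delta\|_{\rm F}^2\le\|(Y-\bar X)P\|_{\rm F}^2\le2(\|A\|_2+\tau)g_1. \tag{3.1}$$

Let $\mathcal I$ be the set of rows with $\gamma_i>0$ and $\bar X_{i\cdot}\ne0$. The other rows contribute neither to $g_2$ nor to $\bar X^\top\Delta$. For $i\in\mathcal I$ we have $\|D_{i\cdot}\|_2\le\gamma_i=\|\bar D_{i\cdot}\|_2$, and so

$$\|\Delta_{i\cdot}\|_2^2\le-2\langle\bar D_{i\cdot},\Delta_{i\cdot}\rangle=-2\gamma_i\langle\bar X_{i\cdot},\Delta_{i\cdot}\rangle/\|\bar X_{i\cdot}\|_2.$$

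Thus $\sum_{i\in\mathcal I}\|\bar X_{i\cdot}\|_2\|\Delta_{i\cdot}\|_2^2/\gamma_i\le2g_2$. For every $Q$, the Cauchy–Schwarz inequality and (2.1) give

$$\langle\bar X^\top\Delta,Q\rangle=\sum_{i\in\mathcal I}\langle\Delta_{i\cdot},\bar X_{i\cdot}Q\rangle\le\sqrt{2\tau g_2}\,\|Q\|_{\rm F}.$$

Hence $\|\bar X^\top\Delta\|_{\rm F}^2\le2\tau g_2$. Adding (3.1) proves the first bound. □

THEOREM 3.2. *Suppose Assumption 1.1 holds and $\tau<1$. Put $\kappa=(\|A\|_2+\tau)/(1-\tau)$. For $k\ge1$, the iterates of Algorithm 1 satisfy*

$$\|X^k-\bar X\|_{\rm F}^2\le\frac{\tau^2}{(1-\tau)^2}\Big(1-\frac1{4\kappa}\Big)^{k-1}.$$

*Proof.* Let $D\in\mathcal D$ and $Y=\mathrm{polar}(A-D)$. Applying (2.2) to $A-D^k$ gives

$$\begin{aligned}\phi(D)&\le\phi(D^k)-\tfrac{1-\tau}2\|Y-X^k\|_{\rm F}^2-\langle Y,D-D^k\rangle\\&\le\phi(D^k)-\langle X^k,D-D^k\rangle+\frac{\|D-D^k\|_{\rm F}^2}{2(1-\tau)}.\end{aligned}$$

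The point $D^{k+1}$ minimizes the last expression over $\mathcal D$. The first two terms of that expression sum to $\langle A-D,X^k\rangle\le\phi(D)$. Put $e_k=\phi(D^k)-\phi(\bar D)$ and compare with $D=D^k+t(\bar D-D^k)$ for $t\in[0,1]$. Convexity and Lemma 3.1 yield

$$e_{k+1}\le(1-t)e_k+\frac{t^2\|D^k-\bar D\|_{\rm F}^2}{2(1-\tau)}\le(1-t+\kappa t^2)e_k.$$

The first inequality with $k=0$ and $t=1$ gives $e_1\le\tau^2/(2(1-\tau))$. The choice $t=1/(2\kappa)$ gives the contraction factor. The second bound of Lemma 3.1 finishes the proof. □

REMARK 3.3. *The stepsizes allowed in [17, (3.13)] satisfy $\eta(\|\nabla f(X)\|_2+L_r)\le1/15$. For them, the exact step of Example 1.2 has $\kappa\le8/7$. In the bit model, Lemma 3.1 and the ellipsoid method [6] applied to $\phi$ solve $\mathrm{Prox}(\tau)$, for fixed $\tau<1$, to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

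### 3.3. Rounding as Post-Process.

In this subsection $\tau>1$, all weights equal $\gamma=\tau/\sqrt n$, and $n\ge100\tau^4$. Thus $\gamma\tau\le1/10$. The relaxed solution may now be infeasible. Write

$$I_p-\bar X^\top\bar X=\sum_{l=1}^d\nu_l^2v_lv_l^\top,\qquad0<\nu_l\le1,$$

with orthonormal vectors $v_l$. We insert each missing direction into a single row and then orthonormalize. The next lemma selects the rows.

LEMMA 3.4. *We have $d\le\tau^2$ and $\bar Sv_l=0$ for all $l$. For every $C\ge0$, there are distinct indices $i_1,\dots,i_d$ such that*

$$\sum_{l=1}^d\Big(\gamma-|\bar D_{i_l\cdot}v_l|+C\|\bar X_{i_l\cdot}\|_2^2\Big)\le\gamma(\tau^2-1)+C\gamma^2\tau^2. \tag{3.2}$$

*Proof.* By Lemma 2.2, $(I_p-\bar X^\top\bar X)\bar S=0$. Hence $\bar Sv_l=0$ and $\|\bar Dv_l\|_2=\|Av_l\|_2\ge1$. It follows that $d\le\|\bar D\|_{\rm F}^2\le\tau^2$.

Put $y_{il}=\bar D_{i\cdot}v_l$ and $\pi_{il}=y_{il}^2/\|\bar Dv_l\|_2^2$. Then $\sum_i\pi_{il}=1$ and $\sum_l\pi_{il}\le\gamma^2\le1$. The bipartite matching polytope is integral, so there is a random injection $l\mapsto i_l$ with $\Pr(i_l=i)=\pi_{il}$.

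Using $|y_{il}|\ge y_{il}^2/\gamma$ and $\sum_iy_{il}^4\ge\|\bar Dv_l\|_2^4/n$, we obtain

$$\sum_i\pi_{il}(\gamma-|y_{il}|)\le\gamma-\frac1{\gamma n}=\gamma(1-\tau^{-2}).$$

Using $\|\bar X_{i\cdot}\|_2\,y_{il}=\gamma\bar X_{i\cdot}v_l$, we obtain

$$\sum_i\pi_{il}\|\bar X_{i\cdot}\|_2^2\le\gamma^2\|\bar Xv_l\|_2^2\le\gamma^2.$$

Thus (3.2) holds in expectation, and therefore for some injection. □

THEOREM 3.5. *Suppose Assumption 1.1 holds, the weights are equal, $\tau>1$ and $n\ge100\tau^4$. Then*

$$0\le F^*-F_c\le\frac{\tau^3-\tau}{\sqrt n}+\frac{(12\tau+2\|A\|_2)\tau^4}{n}.$$

*Proof.* Apply Lemma 3.4 with $C=10\tau+2\|A\|_2$, and put $\omega^2=\sum_l\|\bar X_{i_l\cdot}\|_2^2$. By (3.2), $\omega^2\le\gamma\tau/10+\gamma^2\tau^2\le1/50$.

Let $E$ have $i_l$-th row $\pm\nu_lv_l^\top$, with the sign of $\bar D_{i_l\cdot}v_l$ (either sign if this is zero), and let its other rows vanish. Then

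$$E^\top E=I_p-\bar X^\top\bar X,\qquad\|\bar X^\top E\|_{\rm F}\le\omega,\qquad\rho(E)\le\sum_l(\gamma-|\bar D_{i_l\cdot}v_l|).$$

Take the polar decomposition $\bar X+E=YP$. We have $\|P^2-I_p\|_{\rm F}\le2\omega<0.3$. For each eigenvalue $t$ of $P$, both $|t-1|$ and $|t^{-1}-1|$ are therefore at most $|t^2-1|$. With $Q=P^{-1}-I_p$, this gives

$$\|Q\|_{\rm F}\le2\omega,\qquad\|Y-\bar X-E\|_{\rm F}\le2\omega,\qquad Y=\bar X(I_p+Q)+E+EQ.$$

For vectors $x\ne0$ and $y$, we have $\|x+y\|_2\le\|x\|_2+(\langle x,y\rangle+\frac12\|y\|_2^2)/\|x\|_2$. Applying this to each nonzero row of $\bar X$ and using (2.1), we get

$$\rho(\bar X(I_p+Q))\le\tfrac\tau2\|Q\|_{\rm F}^2\le2\tau\omega^2.$$

The matrix $EQ$ has at most $d$ nonzero rows, so

$$\rho(EQ)\le2\gamma\sqrt d\,\|Q\|_{\rm F}\le2\omega^2+2\gamma^2\tau^2.$$

Finally, $E\bar S^{1/2}=0$ implies

$$\tfrac12\|(Y-\bar X)\bar S^{1/2}\|_{\rm F}^2\le2(\|A\|_2+\tau)\omega^2.$$

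By (2.4) and subadditivity, $F(Y)-F_c\le\rho(E)+C\omega^2+2\gamma^2\tau^2$. By (3.2), this is at most $\gamma(\tau^2-1)+(C+2)\gamma^2\tau^2$, which proves the theorem. □

COROLLARY 3.6. *For every fixed rational $\tau>1$, the optimal value of $\mathrm{Prox}(\tau)$ can be estimated within $\Delta_n:=(\tau^3-\tau)/\sqrt n$ in polynomial time.*

*Proof.* Here $\|A\|_2=1$. For all $n$ above a bound depending only on $\tau$, Theorem 3.5 gives $F_c\le F^*\le F_c+\frac32\Delta_n$. Compute $F_c$ within $\frac14\Delta_n$ by the ellipsoid method and add $\frac34\Delta_n$. For the finitely many remaining pairs $(n,p)$, search a fixed finite net of $\mathcal S_{n,p}$. This suffices because $F$ is $(\sqrt p+\tau)$-Lipschitz. □

## 4. Lower Bounds.

We use two known facts about a graph with adjacency matrix $M$ and independence number $\alpha$.

- For every vector $v\ge0$, we have $(\mathbf 1^\top v)^2\le\alpha\,v^\top(I+M)v$ [13].
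- There is a constant $\rho_0>1$ such that approximating $\alpha$ within the factor $\rho_0$ is NP-hard on 3-regular graphs [1, 3].

In our instances, a few columns of $Z$ lie mostly on rows where the penalty exceeds the linear reward. A minimizer moves these columns elsewhere. They must remain orthogonal to the other columns, and this makes them pay a quadratic cost that encodes the graph.

### 4.1. Basic Setting.

Fix a rational $\tau>1$, and an absolute rational constant $\xi\in(0,1/400)$ with

$$\Big(\frac{1+400\xi}{1-400\xi}\Big)^2<\rho_0. \tag{4.1}$$

If $\tau<3$, put $K=1$ and $\theta=2/(1+\tau)$. Otherwise put $K=\lfloor\tau^2/5\rfloor$ and $\theta=1/2$. In both cases, with $\delta=1-\theta$,

$$0<\delta\le\tfrac12,\qquad\tfrac1{10}\tau^2\le K<\tau^2\theta^2,\qquad K\delta\ge\tfrac1{20}(\tau^2-1). \tag{4.2}$$

**The graph.** Take a simple 3-regular graph with $m$ vertices and $q=3m/2$ edges. Then $m/4\le\alpha\le m$. Its incidence matrix $W_0\in\{0,1\}^{m\times q}$ satisfies $W_0W_0^\top=3I_m+M$.

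For each of the $3m$ unordered pairs of edges that share a vertex, append a row with entries $+1$ and $-1$ in the columns of these two edges. The new rows cancel the off-diagonal entries of $W_0^\top W_0$. Each edge meets four others, so the resulting matrix $W\in\mathbb R^{4m\times q}$ satisfies $W^\top W=6I_q$.

**The core.** Define

$$s=\Big\lceil\frac{16m}{\xi^2\delta}\Big\rceil,\quad w=\frac{2s}{s^2+6},\quad b=\frac{s^2-6}{s^2+6},\quad N=\Big\lceil\frac{\xi\delta}{w^2}\Big\rceil,\quad\mu=Nw^2,\quad\lambda=\frac{\mu}{2\lceil\sqrt m\rceil}.$$

These numbers satisfy

$$b^2+6w^2=1,\qquad8mw\le\xi^2\delta,\qquad\xi\delta\le\mu\le2\xi\delta\le\tfrac\delta3,\qquad\tfrac\mu8\le\lambda\sqrt\alpha\le\tfrac\mu2. \tag{4.3}$$

With $n_0=4m+qN^2$, let

$$B=\begin{bmatrix}wW\\ \frac bN\,I_q\otimes\mathbf 1_{N^2}\end{bmatrix}\in\mathcal S_{n_0,q}.$$

We call these $n_0$ rows *core rows*. The first $m$ are *vertex rows*. The last $qN^2$ are *anchor rows*, in one group of $N^2$ rows per edge. Let $g_0\in\mathbb R^{n_0}$ equal $1+\lambda$ on the vertex rows and $0$ elsewhere, and put $g=(I-BB^\top)g_0$.

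**The reservoir.** Let $q_0\ge2$ be a common denominator of $\tau^{-2}$, $\theta^2$ and $\|g\|_2^2=(1+\lambda)^2(m-4qw^2)$. It can be chosen polynomially bounded in $m$. Let $n$ be the least perfect square divisible by $K$ such that, with $\gamma=\tau/\sqrt n$,

$$2n_0\gamma\le\xi^2\delta,\qquad\gamma^{-2}\ge\|g\|_2^2,\qquad\frac n{\tau^2\theta^2}+q_0^2\le\frac nK-n_0. \tag{4.4}$$

By (4.2), $n$ exists and is polynomially bounded in $m$.

Write $\gamma^{-2}-\|g\|_2^2=J\theta^2+R$ with an integer $J\ge0$ and $0\le R<\theta^2$. Then $Rq_0^2$ is an integer. Let $z\in[0,\theta]^{n/K-n_0}$ have $J$ entries equal to $\theta$, $Rq_0^2$ entries equal to $1/q_0$, and zeros elsewhere. There is room for these entries by (4.4), and $\|g\|_2^2+\|z\|_2^2=\gamma^{-2}$.

**The instance.** Since $B^\top g=0$, the matrix

$$Z=I_K\otimes\begin{bmatrix}\gamma g&B\\ \gamma z&0\end{bmatrix}$$

lies in $\mathcal S_{n,p}$ with $p=K(q+1)$. It is an instance of $\mathrm{Prox}(\tau)$. Its dimensions, and the numerators and denominators of its entries, are polynomially bounded in $m$. We call the rows that contain $z$ *reservoir rows*.

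Move the first column of each of the $K$ copies to the front. Write $Z=(\hat Z,\hat B)$ and $X=(U,Y)$, where $\hat Z$ and $U$ have $K$ columns. For any $X\in\mathbb R^{n\times p}$, put

$$U'=(I_n-\hat B\hat B^\top)U.$$

Let $v^l\in\mathbb R^m_+$ be the positive part of the $l$-th column of $U'$ on the vertex rows of copy $l$. Define

$$T(X)=\frac1K\sum_{l=1}^K\mathbf 1^\top v^l,\qquad a(X)=\frac1K\sum_{l=1}^K(v^l)^\top Mv^l,\qquad\Psi(X)=\frac{F(X)+Kq}{K\gamma}-qNb-\frac{3\mu}2.$$

The function $T$ is computable in polynomial time and is $\sqrt{m/K}$-Lipschitz in the Frobenius norm.

### 4.2. Estimates of the Objective.

LEMMA 4.1. *Some $X\in\mathcal S_{n,p}$ satisfies $\Psi(X)\le-\lambda\sqrt\alpha+\xi\mu$.*

*Proof.* Let $v$ be the indicator vector of a maximum independent set, divided by $\sqrt\alpha$. Then $\|W_0^\top v\|_2^2=3$. Put $t=-(w/b)W_0^\top v$. Let $u\in\mathbb R^{n_0}$ equal $v$ on the vertex rows, $t_j/N$ on the $j$-th anchor group, and $0$ elsewhere. Then $B^\top u=0$ and $\|u\|_2^2=1+3w^2/b^2$.

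In each copy, replace the first column by $u/\|u\|_2$, extended by zeros on the reservoir. The result $X$ is feasible. In one copy:

- the norms of the first $4m$ rows sum to at most $\sqrt\alpha/\|u\|_2+7mw$, because each row of $W$ has norm at most $\sqrt3$;
- the norms of the anchor rows sum to at most $N\sum_j\sqrt{b^2+t_j^2}\le qNb+3\mu/(2b^3)$;
- the contribution to $\langle Z,X\rangle$ is $q+\gamma(1+\lambda)\sqrt\alpha/\|u\|_2$.

Since $w\le1/10$, we have $b^{-3}\le1+10w^2$ and $1/\|u\|_2\ge1-2w^2$. By (4.3),

$$\Psi(X)\le-\lambda\sqrt\alpha+16\mu w^2+7mw\le-\lambda\sqrt\alpha+8mw\le-\lambda\sqrt\alpha+\xi\mu.\qquad\square$$

LEMMA 4.2. *Every $X\in\mathcal S_{n,p}$ satisfies $\Psi(X)\ge\frac\mu2a(X)-\lambda T(X)-47\xi\mu$.*

*Proof.* **Step 1: replacing $Y$ by $\hat B$.** Put $\zeta=\|Y-\hat B\|_{\rm F}$ and $X'=(U',\hat B)$. Since $Y^\top U=0$,

$$\|U-U'\|_{\rm F}=\|(\hat B-Y)^\top U\|_{\rm F}\le\zeta,\qquad\|U'\|_{\rm F}^2\ge K-\zeta^2.$$

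The two blocks of $X'$ have orthogonal ranges, so $\|X'\|_2\le1$. A reservoir row of $X'$ is no longer than the same row of $X$. There are $Kn_0$ core rows, and $\|X-X'\|_{\rm F}\le\sqrt2\zeta$. Also $\langle\hat B,Y\rangle=Kq-\zeta^2/2$ and $\langle\hat Z,U\rangle=\langle\hat Z,U'\rangle$. Therefore

$$K\Big(\Psi(X)+\frac{3\mu}2\Big)\ge\frac{\zeta^2}{2\gamma}-\sqrt{2Kn_0}\,\zeta+\sum_{l=1}^KC_l, \tag{4.5}$$

where $C_l$ is the contribution of the rows of copy $l$ to $\|X'\|_{2,1}-\gamma^{-1}\langle\hat Z,U'\rangle$, minus $qNb$.

**Step 2: one copy.** Fix $l$ and write $v=v^l$, so that $\|v\|_2\le1$. Let $U'_{[l]}$ consist of the rows of $U'$ in copy $l$, and let $u$ be its $l$-th column. The core part of $u$ is orthogonal to the columns of $B$. Hence $g$ may be replaced by $g_0$ in $C_l$.

Obtain $\Omega$ from $U'_{[l]}$ by setting to zero the positive entries that make up $v$. Let $\omega_2$ and $\omega_1$ be the Frobenius norms of its anchor rows and of its other rows, respectively. Then

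$$\|U'_{[l]}\|_{\rm F}^2=\|v\|_2^2+\omega_1^2+\omega_2^2.$$

All rows of $X'$ have norm at most $1$. This gives the following bounds.

- On a vertex row, $\|X'_{i\cdot}\|_2-(1+\lambda)u_i\ge\|X'_{i\cdot}\|_2-v_i-\lambda v_i\ge\frac12\|\Omega_{i\cdot}\|_2^2-\lambda v_i$.
- On any other row of $W$, $\|X'_{i\cdot}\|_2\ge\|\Omega_{i\cdot}\|_2^2$.
- On a reservoir row, $\|X'_{i\cdot}\|_2-z_iu_i\ge\delta\|X'_{i\cdot}\|_2\ge\delta\|\Omega_{i\cdot}\|_2^2$.
- On an anchor row, $\|X'_{i\cdot}\|_2-b/N\ge\frac12\|\Omega_{i\cdot}\|_2^2$.

Let $\Sigma$ be the sum of $\|X'_{i\cdot}\|_2-b/N$ over the anchor rows. We obtain

$$C_l\ge\delta\omega_1^2-\lambda\mathbf 1^\top v+\Sigma,\qquad\Sigma\ge\tfrac12\omega_2^2. \tag{4.6}$$

Orthogonality gives a second bound on $\Sigma$. Let $Nt_j$ be the sum of the entries of $u$ in the $j$-th anchor group, and let $u_W$ consist of the first $4m$ entries of $u$. Then $bt=-wW^\top u_W$. Applying $X'^\top$ to the normalized indicator vector of the group shows that $b^2+t_j^2\le1$. By the triangle inequality, the row norms in the group sum to at least $N\sqrt{b^2+t_j^2}$. Thus

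$$\Sigma\ge N\sum_j\Big(\sqrt{b^2+t_j^2}-b\Big)\ge\frac N2\|t\|_2^2\ge\frac\mu2\|W^\top u_W\|_2^2\ge\frac\mu2\|W_0^\top v\|_2^2-6\mu\omega_1. \tag{4.7}$$

The last inequality uses $\|W\|_2^2=6$ and $\|u_W-(v,0)\|_2\le\omega_1$.

Combine (4.7), with weight $1-3\mu$, and the second inequality of (4.6), with weight $3\mu$. Since $\|W_0^\top v\|_2^2\le6$,

$$\Sigma\ge\frac\mu2\|W_0^\top v\|_2^2+\frac{3\mu}2\omega_2^2-6\mu\omega_1-9\mu^2.$$

Since $\mu\le\delta/3$, we also have

$$\delta\omega_1^2-6\mu\omega_1\ge\frac{3\mu}2\omega_1^2-\frac{18\mu^2}\delta.$$

Now $\|W_0^\top v\|_2^2=3\|v\|_2^2+v^\top Mv$, and $9\mu^2+18\mu^2/\delta\le23\mu^2/\delta\le46\xi\mu$. Substitution into (4.6) yields

$$C_l\ge\frac{3\mu}2\|U'_{[l]}\|_{\rm F}^2+\frac\mu2v^\top Mv-\lambda\mathbf 1^\top v-46\xi\mu.$$

**Step 3: summation.** Insert these bounds into (4.5) and use $\|U'\|_{\rm F}^2\ge K-\zeta^2$. Since $3\mu/2\le1/4\le1/(4\gamma)$, the terms involving $\zeta$ sum to at least

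$$\frac{\zeta^2}{4\gamma}-\sqrt{2Kn_0}\,\zeta\ge-2Kn_0\gamma\ge-K\xi\mu.$$

Here we used (4.3) and (4.4). Division by $K$ proves the lemma. □

### 4.3. Hardness of Approximation.

THEOREM 4.3. *There is an absolute constant $c>0$ with the following property. Fix any rational $\tau>1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm performs either of the following tasks on all instances of $\mathrm{Prox}(\tau)$:*

1. *return a matrix, feasible or not, within Frobenius distance $c\tau$ of some global minimizer;*
2. *return a number within $c(\tau^3-\tau)/\sqrt n$ of the optimal value.*

*Proof.* Take $c=\xi^2/10$ and the instance of Section 4.1. For feasible $X$ we have $\|v^l\|_2\le1$. The Motzkin–Straus inequality and $\sqrt{1+x}\le1+x/2$ then give

$$T(X)\le\sqrt\alpha\,\big(1+\tfrac12a(X)\big). \tag{4.8}$$

Let $X^*$ be any global minimizer. By Lemmas 4.1 and 4.2, (4.8) and $\lambda\sqrt\alpha\le\mu/2$,

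$$\begin{aligned}-\lambda\sqrt\alpha+\xi\mu\ \ge\ \Psi(X^*)&\ge\tfrac\mu2a(X^*)-\lambda T(X^*)-47\xi\mu\\&\ge-\lambda\sqrt\alpha+\tfrac\mu4a(X^*)-47\xi\mu.\end{aligned}$$

Since $a(X^*)\ge0$, this chain implies

$$a(X^*)\le192\xi,\qquad\lambda T(X^*)\ge\lambda\sqrt\alpha-48\xi\mu,\qquad|\Psi(X^*)+\lambda\sqrt\alpha|\le47\xi\mu.$$

Using (4.8) again and $\mu\le8\lambda\sqrt\alpha$, we conclude that

$$|T(X^*)-\sqrt\alpha|\le384\xi\sqrt\alpha,\qquad|\Psi(X^*)/\lambda+\sqrt\alpha|\le376\xi\sqrt\alpha. \tag{4.9}$$

Suppose first that $\|X-X^*\|_{\rm F}\le c\tau$. By (4.2), $c\tau\le\xi\sqrt K$. Hence $|T(X)-T(X^*)|\le\xi\sqrt m\le2\xi\sqrt\alpha$.

Suppose next that $F^*$ is known within $c(\tau^3-\tau)/\sqrt n=c(\tau^2-1)\gamma$. By (4.2) and (4.3), $\Psi(X^*)$ is then known within

$$c(\tau^2-1)/K\le20c\delta\le2\xi\mu\le16\xi\lambda\sqrt\alpha.$$

In either case, (4.9) yields $\sqrt\alpha$ with relative error at most $400\xi$. By (4.1), this approximates $\alpha$ within the factor $\rho_0$ in polynomial time. □

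REMARK 4.4. *For a sufficiently large penalty parameter, PenC has the same global minimizers and optimal value as the original problem [17, Lemma 2.11]. Both lower bounds therefore apply to the global minimization of PenC, already with a linear smooth term.*

## 5. Conclusion.

For the $\ell_{2,1}$ proximal problem over the Stiefel manifold, the stationarity guarantee of [17] improves to global optimality when $\tau<1$ and the method starts at the polar factor. For every fixed rational $\tau>1$, such an improvement is impossible in polynomial time unless $\mathrm P=\mathrm{NP}$, even for equal weights and a feasible input. In the worst case, the input is then already the best polynomial-time approximation to a minimizer, up to an absolute factor.

At $\tau=1$, continuity in the weights still gives $F^*=F_c$, but we have not treated the problem of locating a minimizer there. Our reduction also needs $p$ to grow with the input, so it leaves the complexity for fixed $p\ge2$ open.
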